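\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PO}{\mathcal{P}(\overline\Omega)}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}

\title{\textbf{Last-iterate convergence of ALG2 for diffusive JKO steps with arbitrary input measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

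\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian method ALG2 is a standard solver for the steps of the Jordan-Kinderlehrer-Otto (JKO) scheme. We study it, before discretization, for Fokker-Planck and porous medium energies on a bounded convex domain of any dimension $d$. We prove that its iterates converge to the exact step, without averaging, for every input probability measure. The errors in Wasserstein distance and in energy decay at a polynomial rate that does not depend on the input. This includes inputs, such as Dirac masses, for which the problem has no saddle point in $L^2$. For convex potentials we deduce inner iteration counts under which the resulting inexact JKO scheme converges. We also treat the original Benamou-Brenier algorithm. Its Lagrangian values converge to the transport cost for arbitrary marginals in every dimension. Its iterates converge to the set of geodesics for arbitrary marginals if $d\le2$, and for atomless marginals if $d=3$.
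\end{abstract}

\section{Introduction}

The JKO scheme \cite{JKO98,AGS08} constructs the Wasserstein gradient flow of a functional $\cG$ by iterating the map
\begin{equation}\label{eq:JKO}
J_\tau(\mu):=\argmin_{\nu\in\PO}\cE_\mu(\nu),\qquad \cE_\mu(\nu):=\tau\cG(\nu)+\tfrac12W_2^2(\mu,\nu).
\end{equation}
In this paper $\Omega\subset\R^d$ is bounded, open and convex, and
\begin{equation}\label{eq:G}
\cG(\nu)=\int_\Omega \big(U(\nu)+V\nu\big)\dd x,\qquad
U(s)=\begin{cases}s\log s&\text{if }\alpha=1,\\ s^\alpha/(\alpha-1)&\text{if }\alpha>1,\end{cases}
\end{equation}
where $V\in C(\overline\Omega)$ and $\cG=+\infty$ on measures without a density. The associated flows are the Fokker-Planck equation and the porous medium equation with drift.

The map $J_\tau$ has to be computed by an iterative solver. Di Marino, Naldi and Villa \cite{DNV25} showed that the outer scheme still converges if the solver commits suitably summable errors, measured either in $W_2$ (\emph{distance-type}) or in the energy $\cE_\mu$ (\emph{variational-type}). They asked whether such bounds can be proved for existing solvers, and singled out ALG2. This method was introduced in optimal transport by Benamou and Brenier \cite{BB00} and adapted to \eqref{eq:JKO} by Benamou, Carlier and Laborde \cite{BCL16}. Each iteration consists of a Laplace equation in space-time and a pointwise minimization.

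ALG2 is a form of Douglas-Rachford splitting in $L^2$ \cite{LM79,EB92,PPO14}, and its classical analysis requires a saddle point in that space. For the transport problem between densities, existence of the saddle point and convergence were studied by Guittet \cite{Gui03} and by Hug, Maitre and Papadakis \cite{HMP20}. When a saddle point exists, the general estimates of Davis and Yin \cite{DY16} give the rate $o(k^{-1/2})$ for the residual and the objective at the $k$-th iterate. Their constants depend on the $L^2$ norm of the solution. If the input has an atom, this norm is infinite, and in fact no solution of the continuity equation belongs to $L^2$.

Less is known without a saddle point. Ryu, Liu and Yin \cite{RLY19} showed that, under strong duality, the objective values of Douglas-Rachford splitting converge on average and along a subsequence. The closest work to ours is by Jacobs, L\'eger, Li and Osher \cite{JLLO19}, who obtained rates for the \emph{averaged} iterates of an equivalent method for $W_1$ between arbitrary measures. We borrow two ideas from them: we subtract a singular gradient field, and we compare the iterates with approximate minimizers. Two difficulties remain. The quadratic action is infinite on signed densities, so even one admissible comparison field is not obviously available. More importantly, ALG2 returns its last iterate, about which the comparison argument alone says nothing.

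\subsection{ALG2 for the JKO step}

We write $\nu^k$ for the terminal density after $k$ iterations (see Definition~\ref{def:alg}) and $\hat\nu^k=\nu^k/\int\nu^k$. The rates are expressed through
\[
\omega_1(T)=T^{-2/3},\qquad \omega_2(T)=T^{-1/2}(4+\log T),\qquad \omega_d(T)=T^{-1/d}\quad(d\ge3).
\]

\begin{theorem}[Convergence for the JKO step]\label{thm:intro1}
Let $\cG$ be as in \eqref{eq:G}. Fix $\tau>0$, the augmentation parameter $r>0$ and square integrable initial data. There are $C,\gamma,k_0>0$ such that, for every $\mu\in\PO$, ALG2 is well defined and, for $k\ge k_0$,
\begin{gather*}
\big\|(\nu^k)^{\alpha/2}-J_\tau(\mu)^{\alpha/2}\big\|_{L^2(\Omega)}^2\le C\,\omega_d(\sqrt k),\\
W_2^2\big(\hat\nu^k,J_\tau(\mu)\big)+\big(\cE_\mu(\hat\nu^k)-\min\cE_\mu\big)\le Ck^{-\gamma}.
\end{gather*}
\end{theorem}

This answers the question of \cite{DNV25} for the energies \eqref{eq:G} and for both types of error. Theorem~\ref{thm:JKO} gives an explicit $\gamma$, and shows that the usual residual of the algorithm controls the error. Since the constants do not depend on $\mu$, the number of inner iterations at each step of the JKO scheme can be prescribed in advance (Corollary~\ref{cor:outer}).

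\subsection{The Benamou-Brenier algorithm}

The original algorithm of \cite{BB00} has two fixed marginals and produces density-momentum pairs $(\rho^k,m^k)$. Its Lagrangian value $\ell_k$, defined in \eqref{eq:ell}, is the action of this pair with a computable correction for the violation of the continuity equation.

\begin{theorem}[Convergence for optimal transport]\label{thm:intro2}
Let $\mu_0,\mu_1\in\PO$, and start the Benamou-Brenier algorithm from square integrable data. Then
\[
\big|\ell_k-\tfrac12W_2^2(\mu_0,\mu_1)\big|\le C\,\omega_d(\sqrt k),
\]
with $C$ independent of the marginals. Suppose in addition that $d\le2$, or that $d=3$ and the marginals have no atoms. Then the action of $(\rho^k,m^k)$ tends to $\frac12W_2^2(\mu_0,\mu_1)$, and every narrow cluster point of the sequence is a geodesic from $\mu_0$ to $\mu_1$ with its momentum.
\end{theorem}

\subsection{Contributions and structure of the paper}

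The two theorems rest on the following ingredients.
\begin{itemize}
\item We prove last-iterate estimates for Douglas-Rachford splitting on linearly constrained convex problems that have a multiplier but need not have a minimizer. The iterates may then be unbounded. We compare the orbit with its own time shifts, and find that after $k$ steps the Lagrangian value and every uniformly convex component obey the bound that one has for averages of $\sqrt k$ steps.
\item We identify the singular part of the iterates with the Poisson extension of the data. Writing it as a mixture of heat flows, we construct nearly optimal transports at finite $L^2$ distance from it, on every bounded convex domain.
\end{itemize}
We work with the algorithm in function spaces. Discretization is a separate question, for which we refer to \cite{CCWW22,IL23}. We do not claim that our exponents are optimal for ALG2.

Section~\ref{sec:prelim} collects background and defines the algorithm. Section~\ref{sec:JKO} develops the two ingredients and proves Theorem~\ref{thm:intro1}. Section~\ref{sec:BB} proves Theorem~\ref{thm:intro2}.

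\section{Preliminaries}\label{sec:prelim}

Set $Q=(0,1)\times\Omega$. We identify absolutely continuous measures with their densities. The $L^p$ norm is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the integral of the pointwise product. The gradient $\nabla$ acts in space. The \emph{action} is
\[
\cA(\rho,m)=\int_QA(\rho,m),\qquad A(\rho,m)=\sup\big\{a\rho+b\cdot m:\ a+\tfrac12|b|^2\le0\big\}.
\]
Thus $A=|m|^2/(2\rho)$ if $\rho>0$, $A(0,0)=0$, and $A=+\infty$ otherwise. A pair $(\rho,m)\in L^1(Q;\R^{1+d})$ \emph{joins} $\mu_0$ to $\mu_1$ if
\begin{equation}\label{eq:CE}
\int_Q\big(\rho\,\partial_t\psi+m\cdot\nabla\psi\big)=\int\psi(1,\cdot)\dd\mu_1-\int\psi(0,\cdot)\dd\mu_0
\end{equation}
for all $\psi\in C^1(\overline Q)$, and hence for all Lipschitz $\psi$. We use the same word on other time intervals.

The action extends to a narrowly lower semicontinuous functional on measures. Its minimum under \eqref{eq:CE} is $\frac12W_2^2(\mu_0,\mu_1)$, and the minimizers are the constant speed geodesics with their momenta \cite[Chapter 5]{San15}. Every Lipschitz curve $(\rho_t)$ in $(\PO,W_2)$ has a momentum satisfying \eqref{eq:CE} for which $\int|m_t|^2/\rho_t$ is the squared metric speed for a.e.\ $t$ \cite[Theorem 8.3.1]{AGS08}.

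\begin{lemma}\label{lem:HL}
For all $\mu_0,\mu_1\in\PO$ there is $\psi$ with $\|\psi\|_{W^{1,\infty}(Q)}\le C(\Omega)$ and $\partial_t\psi+\frac12|\nabla\psi|^2=0$ a.e., for which the right-hand side of \eqref{eq:CE} equals $\frac12W_2^2(\mu_0,\mu_1)$.
\end{lemma}
\begin{proof}
By Kantorovich duality there is a $\diam(\Omega)$-Lipschitz function $\varphi$ on $\overline\Omega$, vanishing at some point, such that $\psi(t,y)=\min_{x\in\overline\Omega}\{\varphi(x)+|x-y|^2/(2t)\}$ has the last property. Extend $\varphi$ to $\R^d$ by composing it with the projection onto $\overline\Omega$. For $y\in\overline\Omega$ the minimum does not change if it is taken over $\R^d$. The other properties are then those of the Hopf-Lax formula.
\end{proof}

Let $\Delta$ be the Neumann Laplacian of $\Omega$, and let $K_w=e^{w^2\Delta}$ be the heat semigroup indexed by the length scale $w$.

\begin{theorem}[{\cite[Theorem 3.2.9]{Dav89}, \cite[Theorem 3]{EKS15}}]\label{thm:heat}
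The kernel of $K_w$ is bounded by $C(1+w^{-d})\exp(-|x-y|^2/(Cw^2))$, with $C=C(\Omega)$. For $\mu,\mu'\in\PO$ and $w,w'\ge0$,
\begin{equation}\label{eq:EKS}
W_2^2(K_w\mu,K_{w'}\mu')\le W_2^2(\mu,\mu')+2d\,(w-w')^2 .
\end{equation}
\end{theorem}

The result of \cite{EKS15} applies because $\overline\Omega$ is an $\mathrm{RCD}^*(0,d)$ space. The squared metric speed of the heat flow is the Fisher information, so \eqref{eq:EKS} also gives
\begin{equation}\label{eq:Fisher}
\int_\Omega\frac{|\nabla K_w\mu|^2}{K_w\mu}\le\frac d{2w^2}\qquad\text{for a.e. }w>0.
\end{equation}

\begin{lemma}\label{lem:bounded}
For every $\mu\in\PO$, problem \eqref{eq:JKO} has a unique solution $\nu^*$, and $\nu^*\le C$. If $\alpha=1$, also $\nu^*\ge1/C$. The constant depends only on $\Omega$, $\alpha$, $\|V\|_\infty$ and a positive lower bound for $\tau$.
\end{lemma}
\begin{proof}
The functional $\cE_\mu$ is strictly convex and lower semicontinuous on the compact set $\PO$. By Kantorovich duality, $\nu\mapsto\int V\nu+W_2^2(\mu,\nu)/(2\tau)$ is $L$-Lipschitz for $\|\cdot\|_1$, with $L$ independent of $\mu$.

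The set $\{\nu^*\le2/|\Omega|\}$ has positive measure. Suppose that $\{\nu^*>R\}$ has positive measure too, with $R>2/|\Omega|$. Remove a small mass $s$ uniformly from the latter set and add it uniformly to the former. Then $\cE_\mu/\tau$ changes by at most $s\,(U'(3/|\Omega|)-U'(R/2)+2L)$. This is negative for large $R$, which proves the upper bound. If $\alpha=1$, then $U'(0^+)=-\infty$, and moving mass from $\{\nu^*\ge1/|\Omega|\}$ to $\{\nu^*<1/R\}$ proves the lower bound in the same way.
\end{proof}

We now describe the algorithm. For a triple $\sigma=(\rho,m,\nu)$ and a potential $\phi$, put
\[
\cF(\sigma)=\cA(\rho,m)+\tau\cG(\nu),\qquad \Lambda\phi=(\partial_t\phi,\nabla\phi,-\phi(1,\cdot)).
\]
Here \eqref{eq:G} is used for densities of any mass, with $U=+\infty$ on $(-\infty,0)$. An integrable triple is \emph{feasible} if $\langle\sigma,\Lambda\psi\rangle=-\int\psi(0,\cdot)\dd\mu$ for all Lipschitz $\psi$, that is, if $(\rho,m)$ joins $\mu$ to $\nu$. Let $\cH=L^2(Q;\R^{1+d})\times L^2(\Omega)$. By the Poincar\'e inequality, $\cV=\Lambda H^1(Q)$ is closed in $\cH$. We denote by $P$ and $P^\perp$ the orthogonal projections onto $\cV$ and $\cV^\perp$.

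\begin{defi}[ALG2]\label{def:alg}
Let $r>0$ and $\sigma^0,q^0\in\cH$. For $k\ge0$:
\begin{enumerate}
\item find $\phi^{k+1}\in W^{1,1}(Q)$ such that $\sigma^k+r(\Lambda\phi^{k+1}-q^k)$ is feasible;
\item set $z^{k+1}=\sigma^k+r\Lambda\phi^{k+1}$, and let $\sigma^{k+1}=(\rho^{k+1},m^{k+1},\nu^{k+1})$ minimize pointwise the integrand of $r\cF(\sigma)+\frac12\|\sigma-z^{k+1}\|^2$;
\item set $q^{k+1}=(z^{k+1}-\sigma^{k+1})/r$.
\end{enumerate}
For $k\ge1$, the \emph{residual} is $\delta_k=r\|\Lambda\phi^{k+1}-q^k\|=\|z^{k+1}-z^k\|$.
\end{defi}

Step 1 is the weak form of the Laplace equation in \cite{BCL16}. By Moreau's identity, steps 2 and 3 are the minimization in $q$ and the multiplier update of that paper. The only difference is that we look for $\phi$ in $W^{1,1}$ rather than in $H^1$, which singular inputs make necessary.

\section{ALG2 for the JKO step}\label{sec:JKO}

\subsection{Last-iterate estimates without a saddle point}\label{sec:abstract}

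In this subsection $\cH$ is any real Hilbert space, $\cV$ is a closed subspace, and $\Phi:\cH\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The Douglas-Rachford iteration for minimizing $\Phi$ on $\cV^\perp$ is
\begin{equation}\label{eq:DR}
u^k=\prox_\Phi(y^k),\qquad q^k=y^k-u^k\in\partial\Phi(u^k),\qquad y^{k+1}=P^\perp u^k+Pq^k\qquad(k\ge1).
\end{equation}
We suppose that $\Phi_\star=\inf_{\cV^\perp}\Phi$ is finite, but not that it is attained. Let $\omega:[1,\infty)\to(0,\infty)$ be such that $T\omega(T)$ is nondecreasing and $T^\beta\omega(T)$ is nonincreasing for some $\beta>0$. We assume the following.
\begin{itemize}
\item[\textbf{(H1)}] There is $p_\star\in\cV$ with $\Phi(u)\ge\Phi_\star+\langle p_\star,u\rangle$ for all $u\in\cH$.
\item[\textbf{(H2)}] For every $T\ge1$ there is $v_T\in\cV^\perp$ with $\Phi(v_T)-\Phi_\star+\frac1T\|y^1-v_T-p_\star\|^2\le\omega(T)$.
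\end{itemize}
One of the conclusions also uses uniform convexity of a component.
\begin{itemize}
\item[\textbf{(H3)}] There is a map $g$ from $\operatorname{dom}\Phi$ to a Hilbert space such that $g(v_T)=g_\star$ does not depend on $T$, and
\[
\|g(u)-g(u')\|^2\le\tfrac12\Phi(u)+\tfrac12\Phi(u')-\Phi\big(\tfrac{u+u'}2\big)\qquad\text{for all }u,u'\in\operatorname{dom}\Phi.
\]
\end{itemize}
Define
\[
\delta_k=\|y^{k+1}-y^k\|,\qquad \ell_k=\Phi(u^k)-\langle Pu^k,q^k\rangle,\qquad \Gamma_k=\Phi(u^k)-\langle p_\star,u^k\rangle-\Phi_\star\ge0 .
\]
Note that $\delta_k^2=\|Pu^k\|^2+\|P^\perp q^k\|^2$.

\begin{lemma}\label{lem:energy}
For integers $0\le n\le T$ with $T\ge1$,
\begin{equation}\label{eq:energy}
\|y^{n+1}-v_T-p_\star\|^2+\sum_{j=1}^n(\delta_j^2+2\Gamma_j)\le2T\omega(T).
\end{equation}
For integers $k,T\ge1$, the quantity $\|y^{k+T}-y^k\|$ is nonincreasing in $k$, and
\begin{gather}
\|y^{k+T}-y^k\|^2\le\min\{9T\omega(T),\,T^2\delta_k^2\},\label{eq:lag}\\
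\sum_{j\ge k}\Big(\|e^{j+T}-e^j\|^2+2\langle u^{j+T}-u^j,q^{j+T}-q^j\rangle\Big)\le\|y^{k+T}-y^k\|^2,\label{eq:shift}
\end{gather}
where $e^j=y^{j+1}-y^j$.
\end{lemma}
\begin{proof}
For all $u,q\in\cH$, orthogonality gives
\begin{equation}\label{eq:id}
\|u+q\|^2=\|P^\perp u+Pq\|^2+\|Pu+P^\perp q\|^2+2\langle u,q\rangle.
\end{equation}
Apply this to $(u^j-v_T,q^j-p_\star)$. Since $\langle u^j-v_T,q^j\rangle\ge\Phi(u^j)-\Phi(v_T)$, we obtain
\begin{equation}\label{eq:onestep}
\|y^{j+1}-v_T-p_\star\|^2+\delta_j^2+2\Gamma_j\le\|y^j-v_T-p_\star\|^2+2\big(\Phi(v_T)-\Phi_\star\big).
\end{equation}
Summing and using (H2) gives \eqref{eq:energy}. In particular $\|y^{1+T}-y^1\|\le3\sqrt{T\omega(T)}$.

Next apply \eqref{eq:id} to $(u^{j+T}-u^j,q^{j+T}-q^j)$. It shows that the $j$-th term in \eqref{eq:shift} equals $\|y^{j+T}-y^j\|^2-\|y^{j+1+T}-y^{j+1}\|^2$. The inner products are nonnegative, because $\partial\Phi$ is monotone. This proves \eqref{eq:shift} and the monotonicity in $k$. The case $T=1$ shows that $\delta_k$ is nonincreasing, and \eqref{eq:lag} follows.
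\end{proof}

The bound \eqref{eq:energy} grows with the number of iterations. The point of \eqref{eq:lag} is that the motion inside a window of length $T$ is controlled by $T$ alone, however late the window is.

\begin{lemma}\label{lem:residual}
There is a universal constant $C$ such that $\delta_k^2\le C\,\omega(\sqrt k)/\sqrt k$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Put $\zeta(T)=\sqrt{\omega(T)/T}$, so that $T\zeta(T)$ is nondecreasing. By \eqref{eq:lag}, the mean of $e^j,\dots,e^{j+T-1}$ has norm at most $3\zeta(T)$. Hence
\[
\delta_j\le3\zeta(T)+\sum_{i=0}^{T-2}\|e^{j+i+1}-e^{j+i}\|.
\]
Average over $n\le j<2n$. By the Cauchy-Schwarz inequality and \eqref{eq:shift} with shift $1$,
\[
\delta_{2n}\le3\zeta(T)+(T-1)\,\delta_n/\sqrt n .
\]
Choose $T=\lceil\sqrt n/2\rceil$. Then $\zeta(T)\le3\zeta(\sqrt{2n})$, and also $\zeta(\sqrt n)\le\sqrt2\,\zeta(\sqrt{2n})$. The numbers $a_n=\delta_n/\zeta(\sqrt n)$ therefore satisfy $a_{2n}\le9+a_n/\sqrt2$. Since $a_1\le3$, we have $a_n\le31$ when $n$ is a power of $2$. For $n\le k<2n$ we conclude that $\delta_k\le\delta_n\le31\sqrt2\,\zeta(\sqrt k)$.
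\end{proof}

The proof of the next theorem passes from long averages to a single iterate by dyadic chaining. A related passage through nested averages is used for stochastic gradient descent in \cite{SZ13}.

\begin{theorem}\label{thm:abstract}
Assume (H1) and (H2). There is $C=C(\beta)$ such that, for all $k\ge1$ and $S\ge1$:
\begin{enumerate}
\item $|\ell_k-\Phi_\star|\le C\big(\omega(S)+S\delta_k^2\big)$;
\item if (H3) holds, $\|g(u^k)-g_\star\|^2\le C\big(\omega(S)+S\delta_k^2\big)$;
\item $\Gamma_k\le C\big(\sqrt k\,\omega(\sqrt k)\,\omega(k)\big)^{1/2}$.
\end{enumerate}
For $S=\sqrt k$, the right-hand sides in points 1 and 2 are at most $C\omega(\sqrt k)$.
\end{theorem}
\begin{proof}
Fix $k$. For a sequence $(f_j)$ write $\bar f_T=\frac1T\sum_{j=k}^{k+T-1}f_j$, so that $\bar f_1=f_k$. Put $b_T=\min\{\omega(T),T\delta_k^2\}$. Splitting at $S$ and summing two geometric series, we get
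\begin{equation}\label{eq:dyadic}
\sum_{T=1,2,4,\dots}b_T\le\Big(\sum_{T=1,2,4,\dots}\sqrt{b_T}\Big)^2\le C\big(\omega(S)+S\delta_k^2\big).
\end{equation}

\emph{Point 1.} Let $x^j=P^\perp y^j$ and $p^j=Py^j$. By \eqref{eq:DR},
\[
P^\perp u^j=x^{j+1},\quad P^\perp q^j=x^j-x^{j+1},\quad Pq^j=p^{j+1},\quad Pu^j=p^j-p^{j+1}.
\]
The inequality $\Phi(u^i)-\Phi(u^j)\le\langle q^i,u^i-u^j\rangle$ becomes
\begin{align*}
\ell_i-\ell_j&\le\langle x^i-x^{i+1},x^{i+1}-x^{j+1}\rangle+\langle p^j-p^{j+1},p^{j+1}-p^{i+1}\rangle\\
&\le\tfrac12\big(\|x^i-x^{j+1}\|^2-\|x^{i+1}-x^{j+1}\|^2\big)+\tfrac12\big(\|p^j-p^{i+1}\|^2-\|p^{j+1}-p^{i+1}\|^2\big).
\end{align*}
Average over $i$ in one half of $[k,k+2T)$ and $j$ in the other half. The first bracket telescopes in $i$ and the second in $j$. Since the halves can be exchanged, \eqref{eq:lag} gives
\[
2|\bar\ell_{2T}-\bar\ell_T|\le\frac1T\max_{k\le i,j\le k+2T}\|y^i-y^j\|^2\le18\,b_T .
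\]
By \eqref{eq:dyadic}, it remains to show that $\bar\ell_T\to\Phi_\star$ as $T\to\infty$. We have
\[
\ell_j-\Phi_\star=\Gamma_j+\tfrac12\big(\|p^{j+1}-p_\star\|^2-\|p^j-p_\star\|^2+\|p^{j+1}-p^j\|^2\big).
\]
By \eqref{eq:energy}, the sum of these terms over $j\le n$ is $O(n\omega(n))=o(n)$, as required.

\emph{Point 2.} Write $g_j=g(u^j)$. Bound $\Phi(\frac{u^i+u^j}2)$ from below by the mean of the subgradient inequalities at $u^i$ and $u^j$. Then (H3) gives $\|g_i-g_j\|^2\le\frac14\langle u^i-u^j,q^i-q^j\rangle$. By \eqref{eq:shift} and \eqref{eq:lag},
\[
\|\bar g_{2T}-\bar g_T\|^2\le\frac1{4T}\sum_{j=k}^{k+T-1}\|g_{j+T}-g_j\|^2\le\frac{\|y^{k+T}-y^k\|^2}{32\,T}\le b_T .
\]
To identify the limit, apply (H3) to $u^j$ and $v_T$, use (H1) at the midpoint, and let $T\to\infty$. This gives $\|g_j-g_\star\|^2\le\Gamma_j/2$, so $\bar g_T\to g_\star$ by \eqref{eq:energy}. We conclude with \eqref{eq:dyadic}.

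\emph{Point 3.} Take $j=T=k$ in \eqref{eq:onestep} and use \eqref{eq:energy}. This yields $\Gamma_k\le\omega(k)+\delta_k\sqrt{2k\omega(k)}$. Point 3 and the final assertion now follow from Lemma~\ref{lem:residual}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:residual} cannot be improved under (H1) and (H2) alone, as a variant of an example in \cite{DY16} shows. Let $\cV^\perp$ be the horizontal axis of $\R^2$, and let $\mathcal L$ be the line through the origin at angle $\theta=k^{-1/2}$. Take $R^2=\omega(1/\theta)/\theta$, $\Phi=R\operatorname{dist}(\cdot,\mathcal L)$ and $y^1=(R,0)$. The assumptions hold with $p_\star=0$, with $v_T=y^1$ for $T\le1/\theta$, and with $v_T=0$ otherwise. Each iteration is a rotation by $\theta$ multiplied by $\cos\theta$. Hence $\delta_k^2=R^2\sin^2\theta\cos^{2k-2}\theta$, which is comparable to $\omega(\sqrt k)/\sqrt k$.
\end{remark}

\subsection{Singular inputs}\label{sec:singular}

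We now construct the fields needed for (H2). In this subsection, unless stated otherwise, $c$ and $C$ depend only on $\Omega$. We consider measures satisfying
\begin{equation}\label{eq:conc}
\|K_w\mu\|_\infty\le C(\varepsilon w^{-d}+M)\qquad\text{for all }w>0,
\end{equation}
where $0<\varepsilon\le1\le M$. By Theorem~\ref{thm:heat}, \emph{every} $\mu\in\PO$ satisfies \eqref{eq:conc} with $\varepsilon=M=1$. Other values are needed only for the case $d=3$ of Theorem~\ref{thm:intro2}.

Let $w(t)$ be continuous, piecewise linear and positive for $t>0$, with $w(0)=0$. The field
\[
\mathsf H[w](t)=\big(K_{w(t)}\mu,\,-2w(t)\dot w(t)\nabla K_{w(t)}\mu\big)
\]
joins $\mu$ to $K_{w(t)}\mu$ on $[0,t]$. By \eqref{eq:Fisher}, its action is at most $d\int\dot w^2$.

Put $n(w)=\sqrt\varepsilon\,w^{-d/2}+\sqrt M$. Since $K_w\mu$ has unit mass, $\|K_w\mu\|\le Cn(w)$. The spectral theorem and the spectral gap give $\|w\nabla K_w\mu\|\le Ce^{-cw^2}\|K_{w/2}\mu\|$. Therefore
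\begin{equation}\label{eq:Hbound}
\|\mathsf H[w](t)\|\le C\,n(w)\big(1+|\dot w|e^{-cw^2}\big),\qquad \|\mathsf H[w](t)\|_1\le C\big(1+|\dot w|e^{-cw^2}\big).
\end{equation}
The second bound follows from \eqref{eq:Fisher} for $w\le1$, and from the first one with $\varepsilon=M=1$ for $w\ge1$.

The classical subordination formula reads
\[
e^{-t\lambda}=\int_0^\infty e^{-(t\xi)^2\lambda^2}\kappa(\mathrm d\xi),\qquad \kappa(\mathrm d\xi)=\pi^{-1/2}\xi^{-2}e^{-1/(4\xi^2)}\dd\xi .
\]
We define the \emph{Poisson field} of $\mu$ by $\mathsf P_\mu=\int\mathsf H[t\mapsto t\xi]\,\kappa(\mathrm d\xi)$. By \eqref{eq:Hbound}, for $0<t\le1$,
\begin{equation}\label{eq:Pbound}
\|\mathsf P_\mu(t)\|_1\le C\log(e/t),\qquad \|\mathsf P_\mu(t)\|\le CN(t),\qquad N(t):=\sqrt\varepsilon\,t^{-d/2}+\sqrt M\log(e/t).
\end{equation}
Let $D=\sqrt{-\Delta}$. By Fubini's theorem, $\mathsf P_\mu$ joins $\mu$ to $e^{-D}\mu$. The subordination formula and its derivative in $t$ show that it is a space-time gradient:
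\begin{equation}\label{eq:Theta}
\mathsf P_\mu=(\partial_t\Theta_\mu,\nabla\Theta_\mu),\qquad \Theta_\mu(t)=t|\Omega|^{-1}-D^{-1}e^{-tD}\big(\mu-|\Omega|^{-1}\big).
\end{equation}
In particular $\|e^{-D}\mu\|+\|\Theta_\mu(1)\|\le C$, and $\|\mathsf P_\mu\|\le\sqrt2\,\|\mu\|$ if $\mu\in L^2(\Omega)$. We denote by $\check{\mathsf P}_\mu$ the image of $\mathsf P_\mu$ under the time reversal $(\rho,m)(t)\mapsto(\rho,-m)(1-t)$.

The Poisson field has a nonnegative density, but its action can be infinite because $\kappa$ has a heavy tail. We remove this defect by stopping the fast heat flows early.

\begin{lemma}\label{lem:layer}
Let $\mu$ satisfy \eqref{eq:conc} and let $0<h\le1/8$. There is a field $\mathsf L$ that joins $\mu$ to $K_h\mu$ on $[0,2h]$, has action at most $Ch$, and satisfies
\[
\int_0^h\|\mathsf L(t)-\mathsf P_\mu(t)\|^2\dd t+\int_h^{2h}\|\mathsf L(t)\|^2\dd t\le C\big(\varepsilon h^{1-d}+M\big).
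\]
\end{lemma}
\begin{proof}
For $\xi>0$, set $w_\xi(t)=\min\{t\xi,h\xi^{-1/d}\}$ on $[0,h]$. On $[h,2h]$, interpolate linearly from $w_\xi(h)\le h$ to $h$. The field $\mathsf L=\int\mathsf H[w_\xi]\,\kappa(\mathrm d\xi)$ joins $\mu$ to $K_h\mu$. We have $\int_0^{2h}\dot w_\xi^2\le h(2+\xi^{1-1/d})$, which is $\kappa$-integrable. Convexity of the action gives the bound $Ch$.

Since $\max\{\xi^{-d/2},\xi^{1/2}\}$ is $\kappa$-integrable, $\int n(w_\xi(h))\,\kappa(\mathrm d\xi)\le Cn(h)$. On $[h,2h]$ we have $w_\xi\ge w_\xi(h)$ and $|\dot w_\xi|\le1$. Thus $\|\mathsf L(t)\|\le Cn(h)$ there, by \eqref{eq:Hbound}.

For $t<h$, the mixtures defining $\mathsf L(t)$ and $\mathsf P_\mu(t)$ differ only for $\xi\ge\xi_t:=(h/t)^{d/(d+1)}$. For these $\xi$, the function $w_\xi$ has already stopped at the value $w_\xi(h)$. Hence
\[
\|\mathsf L(t)-\mathsf P_\mu(t)\|\le Cn(h)+C\int_{\xi_t}^\infty n(t\xi)\big(1+\xi e^{-ct^2\xi^2}\big)\frac{\mathrm d\xi}{\xi^2}\le CN(t\xi_t).
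\]
Here $t\xi_t=h(t/h)^{1/(d+1)}$ lies in $[t,h]$. The square of the last expression is therefore at most $C\varepsilon h^{-d}(h/t)^{d/(d+1)}+CM\log^2(e/t)$, and integration over $(0,h)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $(\mu_s)_{s\in[0,1]}$ be a geodesic in $\PO$ whose points satisfy \eqref{eq:conc}. For every $T\ge1$ there is $(\rho,m)$ joining $\mu_0$ to $\mu_1$ with
\begin{align*}
\cA(\rho,m)&\le\tfrac12W_2^2(\mu_0,\mu_1)+C\omega_d(T/\varepsilon),\\
\|(\rho,m)-\mathsf P_{\mu_0}-\check{\mathsf P}_{\mu_1}\|^2&\le C\big(T\omega_d(T/\varepsilon)+M\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $h=\frac18(\varepsilon/T)^{1/d}$ and $I=\int_h^1(h/t)^{2d/(d+2)}\dd t$. Direct integration gives
\[
ch\le I\le C\omega_d(T/\varepsilon),\qquad \int_h^1t^{-d}\dd t\le h^{-d}I .
\]
On $[0,2h]$ use the field of Lemma~\ref{lem:layer} for $\mu_0$. On $[1-2h,1]$ use the time reversal of the field for $\mu_1$. In between, put
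\[
\rho_t=K_{w(t)}\mu_{s(t)},\qquad s(t)=\frac{t-2h}{1-4h},\qquad w(t)=h\Big(\frac{\min\{t,1-t\}}{2h}\Big)^{2/(d+2)}.
\]
The three pieces match at the junctions. Moreover $\dot w^2\le(h/w)^d\le1$ and $\int_{2h}^{1-2h}(h/w)^d\dd t\le CI$. By \eqref{eq:EKS}, the middle piece is Lipschitz and has a momentum with
\[
\int_\Omega\frac{|m_t|^2}{\rho_t}\le\frac{W_2^2(\mu_0,\mu_1)}{(1-4h)^2}+2d\,\dot w(t)^2\le C .
\]
The total action is thus at most $\frac12W_2^2(\mu_0,\mu_1)+CI$.

On the middle interval we also have $\|(\rho_t,m_t)\|^2\le C\|\rho_t\|_\infty\le C(\varepsilon w^{-d}+M)$. Combine this with Lemma~\ref{lem:layer}, and with \eqref{eq:Pbound} for $\mathsf P_{\mu_0}$ on $(h,1)$ and for $\check{\mathsf P}_{\mu_1}$ on $(0,1-h)$. The squared norm in the statement is then at most $C(\varepsilon h^{-d}I+M)$, and $\varepsilon h^{-d}=8^dT$.
\end{proof}

\subsection{Distance-type and variational-type errors}

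Fix $\mu\in\PO$, and write $\nu^*=J_\tau(\mu)$ and $\cE_\star=\cE_\mu(\nu^*)$. From now on, constants may depend on $\Omega$, $\alpha$, $\|V\|_\infty$, $r$, a bound for $\|\sigma^0\|+\|q^0\|$, and a compact subinterval of $(0,\infty)$ containing $\tau$. They do not depend on $\mu$.

\begin{lemma}\label{lem:reduction}
There is a feasible field $\Pi\in\Lambda W^{1,1}(Q)$ with $\|\Pi-(\mathsf P_\mu,0)\|\le C$ and with the following properties.
\begin{itemize}
\item[(i)] For every $T\ge1$ there is $v_T\in\cV^\perp$ such that $\Pi+v_T$ has last component $\nu^*$, and
\[
\cF(\Pi+v_T)\le\cE_\star+C\omega_d(T),\qquad\|v_T\|^2\le CT\omega_d(T).
\]
\item[(ii)] ALG2 is well defined. For $k\ge1$, the triple $(z^k-\Pi,\sigma^k-\Pi,rq^k)$ is the triple $(y^k,u^k,q^k)$ of \eqref{eq:DR} for $\Phi=r\cF(\Pi+\cdot)$ and $y^1=P^\perp\sigma^0+rPq^0$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:Theta}, every Lipschitz $\psi$ satisfies
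\[
\langle\Lambda\Theta_\mu,\Lambda\psi\rangle+\int\psi(0,\cdot)\dd\mu=\int_\Omega\psi(1,\cdot)\big(e^{-D}\mu+\Theta_\mu(1)\big).
\]
The right-hand side is bounded by $C\|\Lambda\psi\|$. It is therefore represented by an element of $\cV$ of norm at most $C$. Subtracting this element from $\Lambda\Theta_\mu$ gives $\Pi$. Lipschitz functions are dense in $H^1(Q)$, so for $u\in\cH$ the field $\Pi+u$ is feasible if and only if $u\in\cV^\perp$.

For (i), apply Lemma~\ref{lem:comparison} to a geodesic from $\mu$ to $\nu^*$, with $\varepsilon=M=1$, and set $v_T=(\rho,m,\nu^*)-\Pi$. The bounds follow because $\|\check{\mathsf P}_{\nu^*}\|\le\sqrt2\|\nu^*\|\le C$ by Lemma~\ref{lem:bounded}.

For (ii), note that $\Phi$ is convex, proper by (i), and lower semicontinuous by Fatou's lemma. Let $z\in\Pi+\cH$ and let $\sigma$ be the pointwise minimizer in step 2. Comparison with $\Pi+v_1$ shows that $r\cF(\sigma)+\frac12\|\sigma-z\|^2<\infty$. The integrands of $\cF$ are bounded below, so $\sigma-z\in\cH$ and $\sigma-\Pi=\prox_\Phi(z-\Pi)$. Step 1 is solved by
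\[
r\Lambda\phi^1=\Pi+P(rq^0-\sigma^0),\qquad r\Lambda\phi^{k+1}=P\big(rq^k-(\sigma^k-\Pi)\big)\quad(k\ge1),
\]
and substitution gives \eqref{eq:DR}.

It remains to check uniqueness in step 1. Let $\phi$ be the difference of two solutions, and let $-\Delta f=\lambda^2f$. The eigenfunction $f$ is Lipschitz because $\Omega$ is convex \cite{Maz09}. Testing with products of $f$ and functions of $t$ shows that $a(t)=\int_\Omega\phi(t,\cdot)f$ satisfies $a''=\lambda^2a$ and $a'(0)=a'(1)+a(1)=0$. Thus $a=0$ for every eigenfunction $f$, and $\phi=0$.
\end{proof}

\begin{lemma}\label{lem:penalty}
There is $c>0$ with the following property. If $u\in\cH$, $\|Pu\|\le c$, and $\Pi+u=(\rho,m,\nu)$ has finite $\cF$, then $\int\nu>0$, and $\hat\nu=\nu/\int\nu$ satisfies
\begin{equation}\label{eq:penalty}
\tfrac12\big(\cE_\mu(\hat\nu)-\cE_\star\big)\le\cF(\Pi+u)-\cE_\star+C\|Pu\|.
\end{equation}
Moreover $\Phi_\star=r\cE_\star$, and (H1) holds with $\|p_\star\|\le C$.
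\end{lemma}
\begin{proof}
For Lipschitz $\psi$ we have
\[
\int_Q(\rho\,\partial_t\psi+m\cdot\nabla\psi)=\int_\Omega\psi(1,\cdot)\,\nu-\int\psi(0,\cdot)\dd\mu+\langle Pu,\Lambda\psi\rangle .
\]
The choice $\psi=1$ gives $|\int\nu-1|\le C\|Pu\|$. For small $c$, the mass of $\nu$ is thus positive and $\|\nu-\hat\nu\|_1\le C\|Pu\|$. Now take the function $\psi$ of Lemma~\ref{lem:HL} for the pair $(\mu,\hat\nu)$. By the definition of $A$,
\[
\cA(\rho,m)\ge\tfrac12W_2^2(\mu,\hat\nu)-C\|Pu\|.
\]
The function $s\mapsto\cG(s\hat\nu)$ is convex. Its derivative at $s=1$ is bounded in absolute value by $C(1+|\cG(\hat\nu)|)$, and hence by $C(1+\cE_\mu(\hat\nu)-\cE_\star)$. Consequently
\[
\cF(\Pi+u)\ge\cE_\mu(\hat\nu)-C\|Pu\|\big(1+\cE_\mu(\hat\nu)-\cE_\star\big),
\]
which gives \eqref{eq:penalty} for small $c$. Together with Lemma~\ref{lem:reduction}(i), this shows that $\Phi_\star=r\cE_\star$.

We have obtained $\Phi(u)\ge\Phi_\star-C\|Pu\|$ for $\|Pu\|\le c$. For general $u$, apply this to $(1-s)v_T+su$ with $s>0$ small, use convexity, and let $T\to\infty$. The same inequality follows. By the Hahn-Banach theorem, a continuous affine function $a+\langle p_\star,\cdot\rangle$ lies between $-C\|P\cdot\|$ and $\Phi-\Phi_\star$. The lower bound forces $a\ge0$, $p_\star\in\cV$ and $\|p_\star\|\le C$.
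\end{proof}

We can now prove Theorem~\ref{thm:intro1} in a more precise form. Let $\beta_1=2/3$, and $\beta_d=1/d$ for $d\ge2$.

\begin{theorem}\label{thm:JKO}
Let $\cG$ be as in \eqref{eq:G}, let $\mu\in\PO$, and let $\nu^k$ be generated by ALG2 from $\sigma^0,q^0\in\cH$.
\begin{enumerate}
\item For all $k\ge1$ and $S\ge1$,
\[
\delta_k^2\le C\,\frac{\omega_d(\sqrt k)}{\sqrt k},\qquad \big\|(\nu^k)^{\alpha/2}-(\nu^*)^{\alpha/2}\big\|^2\le C\big(\omega_d(S)+S\delta_k^2\big).
\]
\item Let $0<\gamma<\beta_d/(2\max\{\alpha,2\})$. There are $C$ and $k_0$, depending also on $\gamma$ but not on $\mu$, such that
\[
W_2^2(\hat\nu^k,\nu^*)+\big(\cE_\mu(\hat\nu^k)-\cE_\star\big)\le Ck^{-\gamma}\qquad\text{for }k\ge k_0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:reduction} and~\ref{lem:penalty}, (H1) and (H2) hold with $\omega=C\omega_d$ and $\beta=\min\{1/4,1/d\}$. There is $c_\alpha>0$ such that
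\[
\tfrac12U(a)+\tfrac12U(b)-U\big(\tfrac{a+b}2\big)\ge c_\alpha\big(a^{\alpha/2}-b^{\alpha/2}\big)^2\qquad\text{for }a,b\ge0 .
\]
Indeed, both sides are homogeneous of degree $\alpha$. On the segment $a+b=1$ their quotient is continuous and positive, and it has a positive limit at $a=b$. Since the other terms of $\cF$ are convex, (H3) holds with $g(u)=\sqrt{r\tau c_\alpha}\,\nu^{\alpha/2}$, where $\nu$ is the last component of $\Pi+u$. Point 1 follows from Lemma~\ref{lem:residual} and Theorem~\ref{thm:abstract}.

For point 2, put $\eta_k=\omega_d(\sqrt k)^{1/2}$ and $\vartheta=\min\{1,2/\alpha\}$. Then $\eta_k^\vartheta\log(e+k)\le Ck^{-\gamma}$, and point 1 with $S=\sqrt k$ gives $\|(\nu^k)^{\alpha/2}-(\nu^*)^{\alpha/2}\|\le C\eta_k$. We use the elementary inequalities
\[
|a-b|\le\begin{cases}|a^{\alpha/2}-b^{\alpha/2}|^{2/\alpha}&\text{if }\alpha\ge2,\\ 2(a+b)^{1-\alpha/2}\,|a^{\alpha/2}-b^{\alpha/2}|&\text{if }1\le\alpha\le2.\end{cases}
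\]
Since $\int(\nu^k)^\alpha\le C$, H\"older's inequality gives $\|\nu^k-\nu^*\|_1\le C\eta_k^\vartheta$.

We claim that
\begin{equation}\label{eq:Uconv}
\int_\Omega U(\nu^k)\le\int_\Omega U(\nu^*)+Ck^{-\gamma}.
\end{equation}
For $\alpha>1$ this is immediate, because $\int U(\nu)=\|\nu^{\alpha/2}\|^2/(\alpha-1)$. For $\alpha=1$, the two bounds of Lemma~\ref{lem:bounded} give
\[
U(\nu^k)-U(\nu^*)\le C|\nu^k-\nu^*|\log(e+\nu^k).
\]
The integral of the right-hand side over $\{\nu^k\le k^6\}$ is at most $C\eta_k\log(e+k)$. Over the complement it is at most $Ck^{-3}\|\nu^k\|^2$. The residuals are bounded, so $\|\nu^k\|\le C+\|y^{k+1}\|+\delta_k\le Ck$. This proves \eqref{eq:Uconv}.

Finally, the mass $M_k=\int\nu^k$ satisfies $|M_k-1|\le Ck^{-\gamma}$, so $M_k\ge1/2$ for $k\ge k_0$. Then $\|\hat\nu^k-\nu^*\|_1\le Ck^{-\gamma}$. The integral $\int U(\hat\nu^k)$ equals $M_k^{-\alpha}\int U(\nu^k)$, with an extra term $-\log M_k$ if $\alpha=1$. Hence \eqref{eq:Uconv} also holds for $\hat\nu^k$. The remaining terms of $\cE_\mu$ are Lipschitz for $\|\cdot\|_1$, and $W_2^2(\hat\nu^k,\nu^*)\le\diam(\Omega)^2\|\hat\nu^k-\nu^*\|_1$.
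\end{proof}

\begin{remark}[Stopping rule]
Point 1 justifies stopping the algorithm when its residual is small, even though there may be no saddle point. For instance, if $d\ge3$, optimizing in $S$ gives $\|(\nu^k)^{\alpha/2}-(\nu^*)^{\alpha/2}\|\le C\delta_k^{1/(d+1)}$.
\end{remark}

\begin{remark}[Square integrable inputs]
If $\mu\in L^2(\Omega)$, the geodesic from $\mu$ to $\nu^*$ lies in $L^2(Q)$, by displacement convexity of $\int\rho^2$. So does its momentum, since velocities are bounded by $\diam(\Omega)$. Then (H2) holds with $\omega(T)=C/T$. Point 3 of Theorem~\ref{thm:abstract} and \eqref{eq:penalty} give $\cE_\mu(\hat\nu^k)-\cE_\star\le Ck^{-1/2}$ for large $k$, where the constants now depend on $\|\mu\|$. In this case the required estimates for \eqref{eq:DR} are those of \cite{DY16}.
\end{remark}

\begin{corollary}[The inexact JKO scheme]\label{cor:outer}
Assume in addition that $V$ is convex. Let $\mu_0\in\PO$, and let $\{\tau_n\}_n$ lie in a compact subinterval of $(0,\infty)$. Define $\mu_{n+1}$ as the output $\hat\nu^{k_n}$ of ALG2 with input $\mu_n$ and stepsize $\tau_n$, using a fixed $r$ and initial data bounded in $\cH$ uniformly in $n$. With $\gamma$ and $k_0$ as in Theorem~\ref{thm:JKO}, suppose that $k_n\ge\max\{k_0,(n+1)^s\}$ for some $s>2/\gamma$. Then
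\[
\cG(\mu_n)-\min_{\PO}\cG=O(1/n),
\]
and $\mu_n$ converges in $W_2$ to the minimizer of $\cG$ in $\PO$. The $W_2$ distance between $\mu_n$ and the $n$-th exact JKO iterate from $\mu_0$ is at most $C\sum_{i<n}k_i^{-\gamma/2}$.
\end{corollary}
\begin{proof}
Extended by $+\infty$ outside $\PO$, the functional $\cG$ is proper, lower semicontinuous and convex along generalized geodesics \cite[Section 9.3]{AGS08}, and it has a unique minimizer. Let $\epsilon_n^2=2(\cE_{\mu_n}(\mu_{n+1})-\min\cE_{\mu_n})$ and $t_n=\sum_{i<n}\tau_i$. For such functionals, the theorem on variational-type errors in \cite[Section 3.2]{DNV25} states the following. If $t_n\to\infty$, $\sum\epsilon_n<\infty$ and $\sum t_n\epsilon_n^2/\tau_n<\infty$, then $\cG(\mu_n)-\min\cG=O(1/t_n)$ and $\mu_n$ converges narrowly to a minimizer.

These conditions hold, because Theorem~\ref{thm:JKO} gives $\epsilon_n^2\le C(n+1)^{-s\gamma}$. On $\overline\Omega$, narrow convergence is convergence in $W_2$. The last assertion follows by induction from Theorem~\ref{thm:JKO} and the fact that $J_\tau$ is $1$-Lipschitz in $W_2$ for such functionals \cite[Corollary 3.10]{CCFDNS26}.
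\end{proof}

\section{The Benamou-Brenier algorithm}\label{sec:BB}

Let $\mu_0,\mu_1\in\PO$. The algorithm of \cite{BB00} is Definition~\ref{def:alg} with the terminal component removed. Thus $\sigma=(\rho,m)$, $\cF=\cA$, $\cH=L^2(Q;\R^{1+d})$ and $\Lambda\phi=(\partial_t\phi,\nabla\phi)$. A field is feasible if it joins $\mu_0$ to $\mu_1$. Constants in this section depend only on $\Omega$, $r$ and a bound for $\|\sigma^0\|+\|q^0\|$, unless stated otherwise.

\begin{lemma}\label{lem:BB}
There is a feasible $\Pi\in\Lambda W^{1,1}(Q)$ with $\|\Pi-\mathsf P_{\mu_0}-\check{\mathsf P}_{\mu_1}\|\le C$. With this field, Lemma~\ref{lem:reduction}(ii) holds, the potentials being unique up to constants. Moreover $\Phi_\star=\frac r2W_2^2(\mu_0,\mu_1)$, and (H1) and (H2) hold with $\omega=C\omega_d$ and $p_\star=r\Lambda\psi$, where $\psi$ is given by Lemma~\ref{lem:HL}.
\end{lemma}
\begin{proof}
The field $\mathsf P_{\mu_0}+\check{\mathsf P}_{\mu_1}$ is the gradient of $\Theta_{\mu_0}(t)-\Theta_{\mu_1}(1-t)$. For a test function $\chi$, its defect in \eqref{eq:CE} is
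\[
\int_\Omega\chi(1,\cdot)\,e^{-D}\mu_0-\int_\Omega\chi(0,\cdot)\,e^{-D}\mu_1 .
\]
This vanishes on constants, so the trace and Poincar\'e inequalities bound it by $C\|\Lambda\chi\|$. Subtracting its representative in $\cV$ gives $\Pi$. By the definition of $A$ and the feasibility of $\Pi$,
\[
\cA(\Pi+u)\ge\langle\Pi+u,\Lambda\psi\rangle=\tfrac12W_2^2(\mu_0,\mu_1)+\langle u,\Lambda\psi\rangle\qquad\text{for all }u\in\cH.
\]
Together with Lemma~\ref{lem:comparison}, this identifies $\Phi_\star$ and proves (H1) and (H2). The proof of Lemma~\ref{lem:reduction}(ii) applies as before, with the boundary conditions $a'(0)=a'(1)=0$.
\end{proof}

The field $P(\sigma^k-\Pi)$ is the smallest correction that makes $\sigma^k$ feasible, and is computed by solving one Laplace equation. The \emph{Lagrangian value} is
\begin{equation}\label{eq:ell}
\ell_k=\cA(\sigma^k)-\langle P(\sigma^k-\Pi),q^k\rangle ,
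\end{equation}
which is $1/r$ times the quantity of Section~\ref{sec:abstract}. For marginals in $L^2$, the augmented Lagrangian of \cite{BB00} at $(\phi^{k+1},q^k,\sigma^k)$ differs from $-\ell_k$ by at most $\delta_k^2/(2r)$. The following statement contains Theorem~\ref{thm:intro2}.

\begin{theorem}\label{thm:BB}
Let $\mu_0,\mu_1\in\PO$, and let $\sigma^k=(\rho^k,m^k)$ be generated by the Benamou-Brenier algorithm from $\sigma^0,q^0\in\cH$.
\begin{enumerate}
\item In every dimension, $\delta_k^2\le C\omega_d(\sqrt k)/\sqrt k$ and $|\ell_k-\frac12W_2^2(\mu_0,\mu_1)|\le C\omega_d(\sqrt k)$.
\item The action satisfies
\[
\big|\cA(\sigma^k)-\tfrac12W_2^2(\mu_0,\mu_1)\big|\le\begin{cases}Ck^{-1/4}&\text{if }d=1,\\ Ck^{-1/8}\log(e+k)&\text{if }d=2,\end{cases}
\]
and the left-hand side tends to zero if $d=3$ and $\mu_0,\mu_1$ have no atoms.
\item In the cases of point 2, the sequence $\{\sigma^k\}_k$ is bounded as measures on $\overline Q$, and every narrow cluster point is a constant speed geodesic from $\mu_0$ to $\mu_1$ with its momentum. If the geodesic is unique, the whole sequence converges.
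\end{enumerate}
\end{theorem}
\begin{proof}
Point 1 follows from Lemmas~\ref{lem:BB} and~\ref{lem:residual} and Theorem~\ref{thm:abstract}. For point 2, we have
\[
r\,\big|\cA(\sigma^k)-\tfrac12W_2^2(\mu_0,\mu_1)\big|\le\Gamma_k+\|p_\star\|\delta_k .
\]
If $d\le2$, the rates follow from point 3 of Theorem~\ref{thm:abstract} with $\omega=C\omega_d$.

Let $d=3$, let the marginals be atomless, and let $(\mu_s)$ be the geodesic induced by an optimal plan. For $0<s<1$, the map $(x,y)\mapsto(1-s)x+sy$ is injective on the support of the plan, by monotonicity. Hence no $\mu_s$ has an atom. By compactness of $[0,1]\times\overline\Omega$, for every $\varepsilon\in(0,1]$ there is $\eta>0$ such that $\mu_s(B_\eta(x))\le\varepsilon$ for all $s$ and $x$. The kernel bound of Theorem~\ref{thm:heat} gives
\[
K_w\mu_s\le C(1+w^{-3})\big(\varepsilon+e^{-\eta^2/(Cw^2)}\big),
\]
so \eqref{eq:conc} holds with this $\varepsilon$ and some $M=M(\eta)$. By Lemma~\ref{lem:comparison}, (H2) holds with
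\[
\omega(T)=C\varepsilon^{1/3}T^{-1/3}+CM/T,\qquad\beta=1/3,
\]
where $C$ does not depend on $\varepsilon$. Point 3 of Theorem~\ref{thm:abstract} yields $\limsup_k\Gamma_k\le C\varepsilon^{1/3}$. Since $\varepsilon$ is arbitrary, point 2 follows.

For point 3, note that $\sigma^k$ satisfies \eqref{eq:CE} for a test function $\chi$ up to an error of at most $\delta_k\|\Lambda\chi\|$. The choice $\chi=t$ shows that $\int_Q\rho^k\to1$. Also $\rho^k\ge0$ and $(\int_Q|m^k|)^2\le2\cA(\sigma^k)\int_Q\rho^k$. The sequence is therefore bounded, and its cluster points satisfy \eqref{eq:CE}. By lower semicontinuity and point 2, they minimize the action. Finally, the minimizing momentum of a given geodesic is unique, by strict convexity of the action in $m$.
\end{proof}

\begin{remark}[The remaining cases]
We do not know whether points 2 and 3 extend to all marginals when $d\ge3$. Point 1 reduces the question to a bound on the multipliers, since it gives
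\[
\big|\cA(\sigma^k)-\tfrac12W_2^2(\mu_0,\mu_1)\big|\le C\omega_d(\sqrt k)+\delta_k\|q^k\|,\qquad\delta_k=o(k^{-1/4}).
\]
Thus, in every dimension, the action converges and the conclusion of point 3 holds whenever $\|q^k\|=O(k^{1/4})$.
\end{remark}

\section*{Conclusions}

For Fokker-Planck and porous medium energies on bounded convex domains, the last iterate of ALG2 meets both error criteria of \cite{DNV25} at a polynomial rate, uniformly over all input measures. With convex potentials, this turns the conditional convergence theorem for the inexact JKO scheme into a guarantee for a specific solver. The same method gives convergence of the Benamou-Brenier algorithm between arbitrary measures in dimensions one and two, and of its Lagrangian values in every dimension.

Three questions remain open: the convergence of the Benamou-Brenier iterates for all marginals when $d\ge3$, the possibility of replacing $\omega_d(\sqrt k)$ by $\omega_d(k)$ through finer properties of the action, and the proof of mesh-uniform versions of these last-iterate estimates.

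\end{document}
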